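# Slack-Based CVaR Scaling Halves the Optimality Gap of Mean-Covariance Joint Chance Constraints with Right-Hand Side Uncertainty and Risk at Most 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributionally robust joint chance constrained programs with known mean and covariance are often treated by alternating between a Worst-Case Conditional Value-at-Risk (CVaR) approximation and an update of its scaling parameters. We ask when this heuristic finds a global optimum, assuming unrestricted support and a risk level $\epsilon\le 1/2$. For right-hand side uncertainty we prove that one suitably scaled CVaR set contains the midpoint between the current decision and every feasible decision. With this scaling, each iteration at least halves the global optimality gap, whatever the dimensions and the data, and the factor $1/2$ is sharp. With arbitrary tie-breaking, the procedure can instead stall arbitrarily far from the optimum. We then consider two-stage problems with fixed affine recourse, whose feasible sets can be nonconvex. If the scaling parameters stay bounded and $\epsilon<1/5$, the limiting cost is at most the global optimum at risk level $\epsilon-5\epsilon^2$.

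## 1 Introduction

A decision that must satisfy several uncertain inequalities at once, under a distribution known only through its first two moments, can be found from the program

$$\begin{array}{ll}\underset{x\in\mathcal X}{\text{minimize}} & c^{\mathsf T}x\\ \text{subject to} & \pi(x):=\sup\limits_{\mathbb P\in\mathcal P}\mathbb P\Big(\max\limits_{i=1,\dots,m}\ell_i(x,\tilde\xi)>0\Big)\le\epsilon .\end{array}\tag{1}$$

Here $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $\ell_i(x,\xi)=y_i^0(x)+y_i(x)^{\mathsf T}\xi$ with $y_i^0$ and $y_i$ affine. The set $\mathcal P$ consists of all distributions on $\mathbb R^k$ with a given mean and covariance matrix. We write $\mathcal X^{\rm JCC}=\{x:\pi(x)\le\epsilon\}$ and denote the optimal value of (1) by $V(\epsilon)$.

Zymler, Kuhn and Rustem [14] showed that, for all scaling parameters $\alpha>0$, the convex set

$$\mathcal Z(\alpha)=\{x:\mathcal J(x,\alpha)\le0\},\qquad \mathcal J(x,\alpha)=\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_\epsilon\Big(\max_i\alpha_i\ell_i(x,\tilde\xi)\Big),\tag{2}$$

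lies in $\mathcal X^{\rm JCC}$ and has a semidefinite representation. They also showed that these sets essentially cover $\mathcal X^{\rm JCC}$. Optimizing over $x$ and $\alpha$ together leads to bilinear matrix inequalities. Following Chen *et al.* [3], they therefore optimize over $x$ and $\alpha$ in turn. They prove that the cost decreases monotonically, and they caution that the limit need not be a global optimum.

Later work has gone in two directions. One transfers scaled CVaR approximations and sequential convex methods to other models, including Wasserstein balls [4, 7, 9] and scenario-wise scalings [2]. The classical guarantee for inner approximation methods of this kind concerns Karush-Kuhn-Tucker points and needs smoothness [6].

The other direction identifies joint chance constraints that have exact convex reformulations. These include two-sided constraints [10], right-hand side uncertainty with positively homogeneous dispersion measures [5], and the further classes in [11, 12]. Convexity alone does not settle the behavior of the alternating procedure, which can stall even when $\mathcal X^{\rm JCC}$ is a translated orthant (Example 2.1).

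We ask how much of $\mathcal X^{\rm JCC}$ a single set $\mathcal Z(\alpha)$ contains when $\alpha$ has been tuned at just one point $x$. For right-hand side uncertainty and $\epsilon\le1/2$, an explicit choice of $\alpha$ gives

$$\tfrac12\big(x+\mathcal X^{\rm JCC}\big)\subseteq\mathcal Z(\alpha)\subseteq\mathcal X^{\rm JCC}.\tag{3}$$

This turns the heuristic into a global method whose rate depends on no problem data. We know of no earlier global convergence guarantee for it.

Our results are as follows.

1. In Section 2 we show that the scaling step of [14] needs a normalization and a tie-breaking rule. We propose the *slack rule*, which supplies both.
2. In Section 3 we assume right-hand side uncertainty and $\epsilon\le1/2$. We prove (3), deduce that the slack rule at least halves the optimality gap in every iteration, and show that the factor $1/2$ is sharp. Under strict feasibility, we also prove an $O(1/t)$ rate when $\alpha$ is normalized to the simplex and ties are broken suitably.
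3. In Section 4 we treat two-stage fixed affine recourse, assuming that the slack rule produces bounded scalings. For $\epsilon<1/5$, the limiting cost is at most $V(\epsilon-5\epsilon^2)$. For $\epsilon\le1/2$, it equals $V(\epsilon)$ if the problem is strictly feasible and the recourse enters only the chance constraint.

We do not treat $\epsilon>1/2$, support information, or multistage policies such as those in the reservoir example of [14].

Several tools are borrowed. The certificates of Section 2 are the ellipsoids behind generalized Chebyshev bounds [8]. The matrix constructed in Theorem 3.1 is the matrix geometric mean [1]. The interpolation of policies in Section 4 rests on a change of variables used for adjustable uncertainty sets [13].

**Notation.** The vector of ones is $e$, the norm $\|\cdot\|$ is Euclidean, and $\preceq$ is the semidefinite order. Products and powers of vectors are taken componentwise. The *slack* of row $i$ at a point $z\in\mathbb R^k$ is $s_i(x,z)=-\ell_i(x,z)$. A decision $x$ is *regular* if no function $\ell_i(x,\cdot)$ vanishes identically.

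## 2 Certificates and Scaling Parameters

We first describe $\mathcal X^{\rm JCC}$ and $\mathcal Z(\alpha)$ in the same variables. We then use this description to examine the scaling step.

**Distributional Assumptions.** The covariance matrix is positive definite. After an affine change of $\xi$, which affects neither $\pi$ nor $\mathcal J$, the mean is $0$ and the covariance matrix is $I$. Throughout, $0<\epsilon\le1/2$.

### 2.1 Ellipsoidal Certificates

Let $\mathcal Q$ be the cone of nonnegative polynomials on $\mathbb R^k$ of degree at most two. For $q\in\mathcal Q$, the expectation $\mathbb Eq$ is the same under every $\mathbb P\in\mathcal P$. By [14, Lemma A.2 and the proof of Theorem 3.3],

$$\pi(x)=\min\{\mathbb Eq:\ q\in\mathcal Q,\ q(\xi)\ge1\text{ whenever }\max_i\ell_i(x,\xi)>0\},\tag{4}$$

$$\mathcal J(x,\alpha)=\min\{\beta+\epsilon^{-1}\mathbb Eq:\ \beta\in\mathbb R,\ q\in\mathcal Q,\ q\ge\alpha_i\ell_i(x,\cdot)-\beta\ \ \forall i\}.\tag{5}$$

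Both minima are attained. Indeed, $\mathbb Eq$ is the trace of the positive semidefinite matrix representing $q$, and the objective in (5) is at least $\max\{\beta,\ \beta+(\alpha_1y_1^0(x)-\beta)/\epsilon\}$.

For $H\succeq0$ and $z\in\mathbb R^k$, put

$$q_{H,z}(\xi)=(\xi-z)^{\mathsf T}H(\xi-z),\qquad R(H,z)=\mathbb Eq_{H,z}=\operatorname{Tr}H+z^{\mathsf T}Hz.$$

We call $(H,z)$ a *certificate* for $x$ if

$$s_i(x,z)\ge0\quad\text{and}\quad y_i(x)y_i(x)^{\mathsf T}\preceq s_i(x,z)^2H\qquad\forall i.\tag{6}$$

If $x$ is regular, then (6) forces all slacks to be positive.

**Proposition 2.1** *Every certificate for $x$ satisfies $\pi(x)\le R(H,z)$. If $\pi(x)\le\epsilon$, then every minimizer of (4) equals $q_{H,z}$ for a certificate with $\|z\|^2\le\epsilon/(1-\epsilon)\le1$.*

**Proof:** If (6) holds and $\ell_i(x,\xi)>0$, then $y_i^{\mathsf T}(\xi-z)>s_i\ge0$, so $q_{H,z}(\xi)>1$. Thus $q_{H,z}$ is feasible in (4).

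Now let $q$ minimize (4), with value $\pi\le\epsilon$. Its minimum $q_0$ is zero, since otherwise $(q-q_0)/(1-q_0)$ would be better. Hence $q=q_{H,z}$, and we may take $z$ in the range of $H$. If $\|z\|^2>\pi/(1-\pi)$, Lemma A.1 in the Appendix with $\rho=\pi$ yields a better feasible solution $q'/(1-\gamma)$. This proves the bound on $z$.

It remains to check (6). If $y_i=0$, then $s_i\ge0$ because $\pi<1$. If $y_i\ne0$, then by continuity $w^{\mathsf T}Hw\ge1$ whenever $y_i^{\mathsf T}w\ge s_i$. This gives $s_i>0$, and rescaling $w$ gives $(y_i^{\mathsf T}w)^2\le s_i^2\,w^{\mathsf T}Hw$ for all $w$. ∎

We call the certificates obtained in this way from minimizers of (4) *optimal*.

**Proposition 2.2** *Let $\alpha>0$. Then $x\in\mathcal Z(\alpha)$ if there are $H\succeq0$, $z$ and $\tau>0$ such that, with $r_i=\tau/\alpha_i$ and $s_i=s_i(x,z)$,*

$$R(H,z)\le\epsilon,\qquad r_i\le2s_i,\qquad y_i(x)y_i(x)^{\mathsf T}\preceq r_i(2s_i-r_i)H\qquad\forall i.\tag{7}$$

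*Conversely, let $x\in\mathcal Z(\alpha)$, and suppose that some $y_i(x)$ is nonzero. Then every minimizer of (5) has the form $(q,\beta)=(\frac\tau2q_{H,z},-\frac\tau2)$, where (7) holds and $\|z\|\le1$.*

**Proof:** For $(q,\beta)$ of the stated form, the $i$th constraint in (5) reads

$$w^{\mathsf T}Hw-\frac2{r_i}y_i^{\mathsf T}w+\frac{2s_i-r_i}{r_i}\ge0\qquad\forall w\in\mathbb R^k.$$

This is equivalent to the last two conditions in (7). The objective is nonpositive exactly when $R(H,z)\le\epsilon$.

For the converse, a minimizer has $\min q=0$, because moving a positive constant from $q$ to $\beta$ lowers the objective. Since some $y_i$ is nonzero, $q\neq0$ and hence $\beta<0$. Thus the minimizer has the stated form, with $z$ in the range of $H$. If $\|z\|>1$, Lemma A.1 applied to $q$ with $\rho=\epsilon$ yields a better feasible solution $(q',\beta+\gamma)$. ∎

Since $r_i(2s_i-r_i)=s_i^2-(s_i-r_i)^2$, the CVaR approximation replaces each square in (6) by its tangent at $r_i$.

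Our examples use pairs of rows $\pm\sqrt\epsilon\,a_i\xi_{j(i)}\le b_i$ with scalars $a_i$ and $b_i>0$. Averaging a minimizer of (4) over the sign changes of the coordinates gives a minimizer $q(0)+\sum_jh_j\xi_j^2$. By Proposition 2.1, optimal certificates therefore have $z=0$, and

$$x\in\mathcal X^{\rm JCC}\iff\sum_j\max_{i:\,j(i)=j}a_i^2/b_i^2\le1.\tag{8}$$

If all $a_i$ equal $1$ and both rows of pair $i$ have the scaling $1/\rho_i$, the same averaging in (5) gives

$$x\in\mathcal Z(\alpha)\iff\exists\tau>0:\quad\tau\rho<2b,\quad\sum_j\max_{i:\,j(i)=j}\frac1{\tau\rho_i(2b_i-\tau\rho_i)}\le1.\tag{9}$$

### 2.2 The Scaling Step

**Algorithm 2.1** *Start from $x^0\in\mathcal X\cap\mathcal X^{\rm JCC}$, and repeat the following steps for $t=1,2,\dots$*

1. ***Scaling.*** *Choose $\alpha^t>0$ with $x^{t-1}\in\mathcal Z(\alpha^t)$.*
2. ***Decision.*** *Let $x^t$ minimize $c^{\mathsf T}x$ over $\mathcal X\cap\mathcal Z(\alpha^t)$.*

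We assume that the minimum in Step 2 is attained, as it is when $\mathcal X$ is compact. The costs $f^t=c^{\mathsf T}x^t$ are nonincreasing.

In [14, Algorithm 3.1], Step 1 minimizes $\mathcal J(x,\alpha)$ over $\alpha\ge\delta e$, where $x$ is the current decision and $\delta>0$ is small. To examine this problem, let $x$ be regular and feasible, and consider the following choice.

**Slack rule.** *Take an optimal certificate $(H,z)$ for $x$, and set $\alpha_i=1/s_i(x,z)$.*

Together with $q=\frac12q_{H,z}$, this $\alpha$ minimizes the objective of (5) jointly in $(q,\alpha)$ under the normalization $\beta=-1/2$. It is feasible by (7) with $r=s$. It is optimal because $2q$ is feasible in (4) for every competitor. The rule thus requires one semidefinite program (SDP).

If $\pi(x)<\epsilon$, this choice gives $\mathcal J(x,\alpha)<0$. As $\mathcal J$ is positively homogeneous in $\alpha$, the scaling problem of [14] is then unbounded and must be normalized. If $\pi(x)=\epsilon$, then (4) and (5) imply $\mathcal J(x,\cdot)\ge0$, so all $\alpha$ with $x\in\mathcal Z(\alpha)$ are tied. The next example shows that these ties matter.

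**Example 2.1** *Minimize $x_1+x_2+x_3$ subject to the joint chance constraint with rows $\pm\sqrt\epsilon\,\xi\le x_i$, $i=1,2,3$, where $\xi$ is scalar. By (8), $\mathcal X^{\rm JCC}=\{x\ge e\}$ and $V(\epsilon)=3$. Take $\rho=(1,M,1/M)$ with $M>1$. By (9),*

$$\mathcal Z(\alpha)=\Big\{x:\ \exists\tau>0\ \ \forall i:\ x_i\ge\tfrac12\big(\tau\rho_i+(\tau\rho_i)^{-1}\big)\Big\}.$$

*The cost is minimized only at $\tau=1$, where it equals $1+M+1/M$. The minimizer has $x_1=1$ and hence $\pi(x)=\epsilon$. Up to a positive factor, the same $\alpha$ is therefore optimal in the scaling step. The procedure of [14] can stop here, at a cost that grows without bound in $M$.*

## 3 Right-Hand Side Uncertainty

In this section the vectors $y_i$ do not depend on $x$, so each slack is jointly affine in $(x,z)$. Rows with $y_i=0$ are deterministic and are moved into $\mathcal X$. Only the projection of $\tilde\xi$ onto the span of the $y_i$ matters, so we also take this span to be $\mathbb R^k$. Then every decision is regular, and every certificate has $H\succ0$.

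### 3.1 Interpolation of Certificates

For an invertible matrix $B$ with columns $B_j$ and a vector $u>0$, define

$$H[u]=\sum_j\frac{B_jB_j^{\mathsf T}}{u_j}.\qquad\text{Then}\quad y^{\mathsf T}H[u]^{-1}y=\sum_ju_j(B^{-1}y)_j^2.\tag{10}$$

By simultaneous diagonalization, any two positive definite matrices can be written as $H[e]$ and $H[\kappa^2]$ for some $B$ and $\kappa>0$.

**Lemma 3.1** *Let $\|z\|\le1$ and $\|z'\|\le1$.*

*(i) For all $u,v>0$,*

$$R\Big(H[uv],\frac{z+z'}2\Big)\le\frac12R(H[u^2],z)+\frac12R(H[v^2],z').$$

*(ii) Let $u_\theta=(1-\theta)e+\theta\kappa$ with $\kappa>0$, and let $z_\theta=(1-\theta)z+\theta z'$. Then $\theta\mapsto R(H[u_\theta^2],z_\theta)$ is convex on $[0,1]$.*

**Proof:** We prove (i) for each term of the sum in (10). Put $g=B_j^{\mathsf T}z$, $g'=B_j^{\mathsf T}z'$ and $\bar g=(g+g')/2$, so that $\bar g^2\le\|B_j\|^2$. The arithmetic, geometric and harmonic means of $u_j^{-2}$ and $v_j^{-2}$ are

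$$A=\frac{u_j^{-2}+v_j^{-2}}2,\qquad G=\frac1{u_jv_j},\qquad C=\frac2{u_j^2+v_j^2}.$$

They satisfy $A\ge G$ and $AC=G^2$, and hence $A+C\ge2G$. By the Cauchy-Schwarz inequality, $g^2/(2u_j^2)+g'^2/(2v_j^2)\ge C\bar g^2$. The $j$th term on the right of (i) therefore exceeds the $j$th term on the left by at least

$$\|B_j\|^2(A-G)+\bar g^2(C-G)\ \ge\ \bar g^2(A+C-2G)\ \ge\ 0.$$

For (ii), note that $u_{(\theta+\theta')/2}^2\ge u_\theta u_{\theta'}$ and that $R$ is monotone in $H$. By (i), the function is midpoint convex. Being continuous, it is convex. ∎

### 3.2 Global Convergence of the Slack Rule

**Theorem 3.1** *Assume right-hand side uncertainty and $\epsilon\le1/2$. Let $(H,z)$ be a certificate for $x$ with $R(H,z)\le\epsilon$ and $\|z\|\le1$, for instance an optimal one. Set $\alpha_i=1/s_i(x,z)$. Then*

$$\tfrac12\big(x+\mathcal X^{\rm JCC}\big)\subseteq\mathcal Z(\alpha)\subseteq\mathcal X^{\rm JCC}.$$

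**Proof:** The second inclusion holds because (7) implies (6).

For the first, let $x^*\in\mathcal X^{\rm JCC}$ have the optimal certificate $(H^*,z^*)$. Write $H=H[e]$ and $H^*=H[\kappa^2]$, and put $\bar x=(x+x^*)/2$ and $\bar z=(z+z^*)/2$. Lemma 3.1(i) gives $R(H[\kappa],\bar z)\le\epsilon$.

Let $s_i=s_i(x,z)$, $s_i^*=s_i(x^*,z^*)$ and $w=B^{-1}y_i$. By (6) and (10), $\|w\|\le s_i$ and $\|\kappa w\|\le s_i^*$. Since $s_i(\bar x,\bar z)=(s_i+s_i^*)/2$, we obtain

$$y_i^{\mathsf T}H[\kappa]^{-1}y_i=\sum_j\kappa_jw_j^2\le\|w\|\,\|\kappa w\|\le s_is_i^*=s_i\big(2s_i(\bar x,\bar z)-s_i\big).$$

Hence $(H[\kappa],\bar z)$ satisfies (7) for $\bar x$, with $\tau=1$ and $r_i=s_i$. Thus $\bar x\in\mathcal Z(\alpha)$. ∎

**Corollary 3.1** *For right-hand side uncertainty and $\epsilon\le1/2$, Algorithm 2.1 with the slack rule satisfies, for every $t\ge1$,*

$$f^t-V(\epsilon)\le\tfrac12\big(f^{t-1}-V(\epsilon)\big)\le2^{-t}\big(f^0-V(\epsilon)\big).$$

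*In particular, $2f^t-f^{t-1}\le V(\epsilon)\le f^t$.*

**Proof:** If $x^*$ is feasible in (1), then $(x^{t-1}+x^*)/2$ is feasible in Step 2. Hence $2f^t\le f^{t-1}+c^{\mathsf T}x^*$. Take the infimum over $x^*$. ∎

Twenty iterations thus reduce the gap by a factor of more than $10^6$. Moreover, the last improvement bounds the remaining gap, so stopping when progress is small certifies global near-optimality.

**Remark 3.1** After the first iteration, the scaling SDP can be omitted. If $\mathcal J(x^t,\alpha^t)<0$, then by convexity $x^t$ minimizes the cost over all of $\mathcal X$. Otherwise, the pair $(q,\beta)$ returned by Step 2 minimizes (5). By Proposition 2.2, it supplies a certificate to which Theorem 3.1 applies.

**Remark 3.2** The same method finds a feasible starting point. Replace each $\ell_i$ by $\ell_i-u$ and minimize $u\ge-1$, starting from a sufficiently large $u^0>0$. If the optimal value $u^*$ is negative, then $u^t\le0$ as soon as $2^t\ge1+u^0/|u^*|$.

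### 3.3 Sharpness of the Convergence Rate

**Theorem 3.2** *Fix $\epsilon\le1/2$, $\lambda\in(0,1/2)$ and $t\ge1$. There are an instance with right-hand side uncertainty, $k=2$ and $m=4$, and a starting point $x^0$, with the following properties.*

*(i) The slack rule gives $f^t-V(\epsilon)>\lambda^t\big(f^0-V(\epsilon)\big)$.*

*(ii) Every $\alpha^1$ with $x^0\in\mathcal Z(\alpha^1)$ gives $f^1-V(\epsilon)>\lambda\big(f^0-V(\epsilon)\big)$.*

**Proof:** Choose $\gamma>0$ with $\frac12\exp(-2\gamma)>\lambda$. Minimize $x_2$ over $\mathcal X=\{x:x_1\le\cosh\gamma\}$, with rows $\pm\sqrt\epsilon\,\xi_j\le x_j$ for $j=1,2$. By (8), the chance constraint means $x>0$ and $x_1^{-2}+x_2^{-2}\le1$, so $V(\epsilon)=\coth\gamma$. Start from the boundary point $x^0=(\cosh\gamma_0,\coth\gamma_0)$, where $0<\gamma_0<\gamma$.

At a feasible $x$, the slack rule gives $\rho=x$ in (9). For every $x'\in\mathcal X\cap\mathcal Z(\alpha)$ there is then a $\tau$ with

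$$\tau x_1(2\cosh\gamma-\tau x_1)\ge1\quad\text{and}\quad x_2'>\tau x_2/2.$$

The first inequality gives $\tau x_1\ge\exp(-\gamma)$, and hence $\tau\ge\exp(-2\gamma)$. Therefore $f^j\ge\frac12\exp(-2\gamma)f^{j-1}$ for all $j$. As $\gamma_0\downarrow0$, the value $f^0$ tends to infinity while $V(\epsilon)$ stays fixed. This proves (i).

For (ii), note that $\mathcal J(x,\alpha)$ is convex in $\alpha$ and unchanged when the two scalings of a pair are swapped. Averaging them can only enlarge $\mathcal Z(\alpha)$, so we may use (9). Since $x^0$ satisfies (8) with equality, $x^0\in\mathcal Z(\alpha)$ forces $\tau\rho=x^0$. Up to a factor this is the slack rule, so the bound above applies. ∎

### 3.4 Global Convergence of the Simplex Rule

Another natural normalization confines $\alpha$ to the simplex, as in [4, 7]. With a suitable tie-break, it also leads to a global optimum.

**Simplex rule.** *Minimize the objective of (5) jointly over $(q,\beta,\alpha)$ with $\alpha\ge0$ and $e^{\mathsf T}\alpha=1$. Among the minimizers, take one with the smallest $\beta$.*

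The minimizers form a nonempty compact set. At a feasible $x$ the optimal value is nonpositive, so $\beta<0$. All components of $\alpha$ are then positive, because $\alpha_i=0$ would give $q\ge-\beta$ and a positive objective.

**Theorem 3.3** *For right-hand side uncertainty and $\epsilon\le1/2$, Algorithm 2.1 with the simplex rule satisfies*

$$f^t\le\Big(1-\frac\sigma6\Big)f^{t-1}+\frac\sigma6\,V\big((1-\sigma)\epsilon\big)\qquad\forall\sigma\in(0,1).\tag{11}$$

*If $V(\epsilon)$ is finite and some $x\in\mathcal X$ has $\pi(x)<\epsilon$, then $f^t-V(\epsilon)=O(1/t)$.*

**Proof:** Let $x=x^{t-1}$, and represent the chosen minimizer by $(H,z,\tau)$ as in Proposition 2.2.

We first show that $r_i\ge s_i$ for all $i$. Otherwise, raising $r_i$ to $s_i$ preserves (7) and lowers $\alpha_i$. Multiplying $(q,\beta,\alpha)$ by a factor greater than one then restores $e^{\mathsf T}\alpha=1$. This does not increase the nonpositive objective, and it lowers $\beta$, which contradicts the rule.

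Let $x^*\in\mathcal X$ satisfy $\pi(x^*)\le(1-\sigma)\epsilon$, with optimal certificate $(H^*,z^*)$ and slacks $s_i^*$. Write $H=H[e]$ and $H^*=H[\kappa^2]$, and use the notation of Lemma 3.1 with $z'=z^*$. Put

$$\theta=\frac\sigma6,\qquad\lambda=\frac{2\theta}{1+\theta},\qquad\bar H=\frac{H[u_\lambda]}{1-\theta^2},\qquad x_\theta=(1-\theta)x+\theta x^*.$$

We claim that $(\bar H,z_\theta)$ satisfies (7) for $x_\theta$, with $\tau$ replaced by $(1-\theta)\tau$.

For $w=B^{-1}y_i$ we have $\|w\|^2\le r_i(2s_i-r_i)\le r_i^2$ and $\|\kappa w\|\le s_i^*$. Hence

$$\begin{aligned}y_i^{\mathsf T}\bar H^{-1}y_i&=(1-\theta)\Big((1-\theta)\|w\|^2+2\theta\sum_j\kappa_jw_j^2\Big)\\&\le(1-\theta)\big((1-\theta)r_i(2s_i-r_i)+2\theta r_is_i^*\big)\\&=(1-\theta)r_i\big(2s_i(x_\theta,z_\theta)-(1-\theta)r_i\big).\end{aligned}$$

These are the row conditions in (7).

Next, Lemma 3.1(ii) gives $R(H[u_\lambda^2],z_\lambda)\le(1-\lambda\sigma)\epsilon$. Lemma 3.1(i) then gives $R(H[u_\lambda],z_{\lambda/2})\le(1-\lambda\sigma/2)\epsilon$. By the triangle inequality, moving the second argument of $R$ by a vector $h$ multiplies $R$ by at most $(1+\|h\|)^2$. Since $\|z_\theta-z_{\lambda/2}\|\le2\theta^2$ and $\theta\le1/6$,

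$$\frac{R(\bar H,z_\theta)}\epsilon\le\frac{(1+2\theta^2)^2}{1-\theta^2}\Big(1-\frac{6\theta^2}{1+\theta}\Big)\le\exp\Big(\theta^2\Big(4+\frac{36}{35}-\frac{36}7\Big)\Big)\le1.$$

Thus $x_\theta\in\mathcal Z(\alpha^t)$, and (11) follows.

For the last assertion, take optimal certificates $(H[e],z)$ and $(H[\kappa^2],z')$ of any two feasible decisions. By (10) and the triangle inequality, $(H[u_\theta^2],z_\theta)$ is a certificate for their convex combination with weight $\theta\in[0,1]$. Lemma 3.1(ii) therefore shows that $\mathcal X^{\rm JCC}$ is convex and that $\pi$ is convex on it. Hence $V$ is convex on $(0,\epsilon]$.

By strict feasibility, there are $\sigma_0\in(0,1)$ and $L>0$ with $V((1-\sigma)\epsilon)\le V(\epsilon)+L\sigma$ for $\sigma\le\sigma_0$. Let $\Delta_t=f^t-V(\epsilon)$, and enlarge $L$ so that $\Delta_0\le2L\sigma_0$. If $\Delta_{t-1}>0$, choosing $\sigma=\Delta_{t-1}/(2L)$ in (11) gives $\Delta_t\le\Delta_{t-1}-\Delta_{t-1}^2/(24L)$. It follows that $\Delta_t\le24L/t$. ∎

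## 4 Two-Stage Problems with Affine Recourse

Suppose now that a recourse decision $d+D\xi$ is taken after $\xi$ has been observed. The decision is $x=(v,d,D)$, and the rows are

$$\ell_i(x,\xi)=a_i^0(v)+a_i^{\mathsf T}\xi+g_i^{\mathsf T}(d+D\xi),\tag{12}$$

where $a_i^0$ is affine and the vectors $a_i$ and $g_i$ are fixed. We assume that $D$ is unrestricted and does not enter the cost. The cost and the set $\mathcal X$ may involve both $v$ and the expected recourse $d$.

The vectors $y_i=a_i+D^{\mathsf T}g_i$ now depend on the decision, and $\mathcal X^{\rm JCC}$ can be nonconvex (Example 4.1). Global guarantees nevertheless remain.

**Theorem 4.1** *Let $\epsilon\le1/2$, and apply Algorithm 2.1 with the slack rule to the model above. Suppose that the iterates are regular and that the sequence $\alpha^t$ is bounded.*

*(i) If $\epsilon<1/5$, then $\lim_tf^t\le V(\epsilon-5\epsilon^2)$.*

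*(ii) If $d$ is also unrestricted and absent from the cost, and some $x\in\mathcal X$ has $\pi(x)<\epsilon$, then $\lim_tf^t=V(\epsilon)$.*

**Proof:** *Step 1: A path between two policies.* Let $x,x^*\in\mathcal X$ have positive definite certificates $(H[e],z)$ and $(H[\kappa^2],\hat z)$, with slacks $s_i$ and $\hat s_i$. Put $u_\theta=(1-\theta)e+\theta\kappa$, $z_\theta=(1-\theta)z+\theta\hat z$ and $N=(1-\theta)B\operatorname{diag}(u_\theta)^{-1}B^{-1}$. Define $x_\theta$ by

$$\begin{aligned}v_\theta&=(1-\theta)v+\theta v^*,\qquad D_\theta=DN^{\mathsf T}+D^*(I-N)^{\mathsf T},\\ d_\theta&=(1-\theta)(d+Dz)+\theta(d^*+D^*\hat z)-D_\theta z_\theta.\end{aligned}$$

Then $s_i(x_\theta,z_\theta)=(1-\theta)s_i+\theta\hat s_i$ and

$$\operatorname{diag}(u_\theta)B^{-1}y_i(x_\theta)=(1-\theta)B^{-1}y_i(x)+\theta\operatorname{diag}(\kappa)B^{-1}y_i(x^*).$$

By (10) and the triangle inequality, $(H[u_\theta^2],z_\theta)$ is a certificate for $x_\theta$.

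Call the two certificates *compatible* if $R(H[u_\theta^2],z_\theta)$ is convex in $\theta$, and if $x_\theta$ lies in $\mathcal X$ and has cost $(1-\theta)c^{\mathsf T}x+\theta c^{\mathsf T}x^*$. Each of the following conditions ensures this.

(a) The hypothesis on $d$ in (ii) holds, and $\|z\|,\|\hat z\|\le1$. Then Lemma 3.1(ii) applies.

(b) $B^{\mathsf T}\hat z=\operatorname{diag}(\kappa)B^{\mathsf T}z$. Then $N^{\mathsf T}z_\theta=(1-\theta)z$, and so $d_\theta=(1-\theta)d+\theta d^*$. Moreover,

$$R(H[u_\theta^2],z_\theta)=\sum_j\|B_j\|^2/u_{\theta,j}^2+\|B^{\mathsf T}z\|^2,$$

which is convex in $\theta$.

*Step 2: A compatible certificate for the comparison point.* Fix $x^*\in\mathcal X$ with $\pi(x^*)\le\epsilon-5\epsilon^2$ in case (i), and with $\pi(x^*)<\epsilon$ in case (ii). Let $(H^*,z^*)$ be an optimal certificate for $x^*$, with slacks $s_i^*$. Let $(H,z)$ be the certificate used by the slack rule at $x=x^{t-1}$. Add $\nu I$ to both matrices, where $\nu>0$. This preserves (6). Below, $o(1)$ refers to $\nu\downarrow0$.

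We claim that, for small $\nu$, the decision $x^*$ has a certificate $(\hat H,\hat z)$ compatible with $(H,z)$ such that

$$R(\hat H,\hat z)\le(1-\sigma)\epsilon\quad\text{and}\quad\hat s_i\le2s_i^*\quad\forall i,\tag{13}$$

where $\sigma\in(0,1)$ does not depend on $t$ or $\nu$. In case (ii), take $(H^*,z^*)$ itself and use (a).

In case (i), put $\omega=(1-\epsilon)^2$ and $\hat H=H^*/\omega^2$. Write $H=H[e]$ and $\hat H=H[\kappa^2]$, and define $\hat z$ by (b). Then $\hat z^{\mathsf T}\hat H\hat z=z^{\mathsf T}Hz$. The bound $\|z\|^2\le\epsilon/(1-\epsilon)$ gives

$$z^{\mathsf T}Hz\le\epsilon R(H,z)\le\epsilon^2+o(1),$$

and the same holds for $(H^*,z^*)$. By (6) for $x^*$,

$$|\hat s_i-s_i^*|\le|y_i(x^*)^{\mathsf T}z^*|+|y_i(x^*)^{\mathsf T}\hat z|\le\big(\epsilon+\omega\epsilon+o(1)\big)s_i^*.$$

Since $\omega+\epsilon+\omega\epsilon=1-\epsilon^2+\epsilon^3<1$, we get $\omega s_i^*\le\hat s_i\le2s_i^*$ for small $\nu$. Hence $(\hat H,\hat z)$ is a certificate. Finally,

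$$R(\hat H,\hat z)\le\frac{\epsilon(1-5\epsilon)}{(1-\epsilon)^4}+\epsilon^2+o(1).$$

The first two terms sum to less than $\epsilon$, because $1-5\epsilon<(1-\epsilon)^5$. This proves (13).

*Step 3: Progress in one iteration.* Let $\Lambda\ge1$ bound $2s_i^*\alpha_i^t$ for all $i$ and $t$, and put $\theta=\sigma/(8\Lambda^2)$. Write $\bar s_i=s_i(x_\theta,z_\theta)$. Then $|\hat s_i-s_i|\le\Lambda s_i\le2\Lambda\bar s_i$, so

$$s_i(2\bar s_i-s_i)=\bar s_i^2-\theta^2(\hat s_i-s_i)^2\ge(1-\theta\sigma/2)\bar s_i^2.$$

For small $\nu$, compatibility and (13) give $R(H[u_\theta^2],z_\theta)\le(1-\theta\sigma/2)\epsilon$. Thus the matrix $H[u_\theta^2]/(1-\theta\sigma/2)$ and the point $z_\theta$ satisfy (7) with $r=s$, and $x_\theta\in\mathcal Z(\alpha^t)$. Consequently,

$$f^t\le(1-\theta)f^{t-1}+\theta c^{\mathsf T}x^*.$$

As $\theta>0$ does not depend on $t$, we obtain $\lim_tf^t\le c^{\mathsf T}x^*$. This proves (i).

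For (ii), it remains to show that strictly feasible decisions approach the value $V(\epsilon)$. Apply Step 1 to an arbitrary feasible $x$ and a strictly feasible $x^*$, using their perturbed optimal certificates. For each $\theta>0$ and small $\nu$, this gives $\pi(x_\theta)<\epsilon$. The cost of $x_\theta$ tends to that of $x$ as $\theta\downarrow0$. ∎

**Remark 4.1** We have not proved Theorem 4.1 without the boundedness assumption, but a small conservative perturbation enforces it. Add an uncorrelated standardized coordinate $\xi_0$ that the policy ignores, and replace each row by the pair $\ell_i\pm\eta\xi_0\le0$, where $\eta>0$.

By averaging, the minimizers of (4) can be chosen even in $\xi_0$. Then $H$, $H^*$, $B$ and $N$ can all be taken block diagonal, so $D_\theta$ still ignores $\xi_0$ and the proof applies. Now (6) gives $s_i\ge\eta/\sqrt\epsilon$, so regularity and boundedness hold automatically for the perturbed problem.

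By Chebyshev's inequality, this problem retains every decision that satisfies the rows $\ell_i+\sqrt\eta\le0$ at risk level $\epsilon-\eta$.

Some structure on the decisions is necessary, as our last example shows.

**Example 4.1** *Take the rows $\pm(d+D\xi)_j\le v_j$ for $j=1,2$, and consider the segment*

$$d=0,\qquad D=\sqrt\epsilon\operatorname{diag}(u,1-u),\qquad v=(u+0.1,\ 1.1-u),\qquad u\in[0,1].$$

*By (8), its endpoints are feasible and its midpoint is not, so $\mathcal X^{\rm JCC}$ is nonconvex. Now let $\mathcal X$ be this segment, which violates the assumption that $D$ is unrestricted, and minimize $u$ starting from $u=1$. Each set $\mathcal X\cap\mathcal Z(\alpha^t)$ is an interval that contains the current iterate and excludes $u=1/2$. No scaling rule in Algorithm 2.1 can therefore reach the optimum $u=0$.*

## A Improving an Off-Center Quadratic

**Lemma A.1** *Let $q=q_{H,z}$ with $z$ in the range of $H$. Let $\rho\in[0,1)$ satisfy $\|z\|^2>\rho/(1-\rho)$. Then there are $\gamma\in(0,1)$ and $q'\in\mathcal Q$ such that*

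$$q'\ge q-\gamma\quad\text{and}\quad\mathbb Eq'<\mathbb Eq-\rho\gamma.$$

**Proof:** Let $\varphi(\xi)=(1+z^{\mathsf T}\xi)/(1+\|z\|^2)$. Then $\mathbb E\varphi^2=1/(1+\|z\|^2)<1-\rho$. The function $\varphi-1$ is a multiple of $z^{\mathsf T}(\xi-z)$. Since $z$ lies in the range of $H$, we have $(\varphi-1)^2\le Cq$ for some $C>0$.

For $\eta\in(0,1)$, it follows that

$$q+\eta\varphi^2\ge\min_{a\in\mathbb R}\Big\{\frac{(a-1)^2}C+\eta a^2\Big\}=\frac\eta{1+C\eta}=:\gamma.$$

Thus $q'=q+\eta\varphi^2-\gamma$ belongs to $\mathcal Q$ and satisfies $q'\ge q-\gamma$. Finally,

$$\mathbb Eq'=\mathbb Eq-\gamma\big(1-(1+C\eta)\mathbb E\varphi^2\big),$$

which is less than $\mathbb Eq-\rho\gamma$ for sufficiently small $\eta$. ∎
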